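# SIMULTANEOUS CONVERGENCE OF SLACKS AND MULTIPLIERS IN GENERALIZED BARRIER METHODS FOR CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex programs with a strictly feasible point and a nonempty bounded solution set. For every conventional barrier term $rI[g(x)]$, with $I$ convex, differentiable and strictly decreasing in at least three slacks, there is such a program, with $C^\infty$ data, whose slacks or multiplier estimates fail to converge. With the term $\sum_i(r^2/g_i-2r\sqrt{g_i})$, which belongs to Fiacco's generalized class, both converge on every such program. We also characterize this property for separable barriers built from an arbitrary sequence of strictly convex kernels whose slopes vanish at infinity.

**Contents**

1. Introduction
2. The Generalized Barrier and Its Primal-Dual Sequence
3. Divergence for Conventional Barriers
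4. Necessary and Sufficient Conditions for Separable Barriers
5. Convergent Realizations

## 1. INTRODUCTION

This paper asks when the statements about limit points in Fiacco's theory of interior methods [4] can be replaced by statements about limits, for the primal and dual sequences at once. The answer separates two levels of his hierarchy of auxiliary functions: the conventional form $f+rI[g]$ and the generalized form $f+I(x,r)$.

We deal with the problem

(C)  minimize $f(x)$ subject to $g_i(x)\ge0$, $i=1,\dots,m$,

where $f$ and the $-g_i$ are finite convex functions on $E^n$. We call (C) *regular* if all the $g_i$ are positive at some point and the solution set is nonempty and bounded. Theorems 5.1 and 5.4 of [4] show, for such problems, that the limit points of the minimizers and of the multiplier estimates are optimal.

A barrier that depends only on $g(x)$ cannot distinguish solutions with equal slacks. We therefore take the slack vector $g(x)$ as the primal object. Its convergence gives that of $x$ whenever $g$ is one-to-one on the solution set, for instance when the constraints include $x\ge0$.

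Convergence results for the logarithmic barrier were obtained by McLinden [11] under strict complementarity. McCormick and Witzgall [10], Monteiro and Zhou [12], and Graña Drummond and Peterzil [6] used analyticity or related assumptions. Auslender, Cominetti and Haddou [2] treated general kernels for linear programs. Iusem, Svaiter and da Cruz Neto [9] proved primal convergence for barriers that extend continuously to the boundary. On the negative side, Gilbert, Gonzaga and Karas [5] constructed oscillating central paths with $C^\infty$ data, and Bolte and Pauwels [3] constructed a Legendre function on a square with a divergent path. We know of no earlier barrier shown to give convergence of both slacks and multipliers on all regular problems, nor of a proof that no conventional barrier does so.

Section 2 defines the class of barriers and gives an interpolation lemma.

In Section 3 we show that every convex, differentiable, strictly decreasing conventional barrier in $m\ge3$ slacks fails on a regular $C^\infty$ problem. Separability is not assumed.

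In Section 4 the barrier is separable, with one strictly convex kernel for all constraints, whose slope vanishes at infinity. The kernel may change arbitrarily from step to step. We give necessary and sufficient conditions for convergence on all regular problems, smooth or not.

In Section 5 we show that
$$f(x)+\sum_{i=1}^m\Big(\frac{r^2}{g_i(x)}-2r\sqrt{g_i(x)}\Big)\tag{1.1}$$
succeeds on every regular problem, and also for matrix constraints. We identify the limit and show that the relation between the two weights is forced, up to bounded factors.

## 2. The Generalized Barrier and Its Primal-Dual Sequence

Vector inequalities are componentwise, $e=(1,\dots,1)$, and $L(x,u)=f(x)-u\cdot g(x)$. A pair $(x^*,u^*)$ is a *saddle point* if $g(x^*)\ge0$, $u^*\ge0$, $u^*\cdot g(x^*)=0$, and $x^*$ minimizes $L(\cdot,u^*)$. For a regular problem, the saddle points form the product of the solution set and the set of Lagrange multipliers [14, §28].

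**Defining Properties of a Barrier Sequence $\{P_k\}$.**

a) $P_k(s)$ is convex and differentiable for $s\in E^m$, $s>0$, with negative partial derivatives.

b) $P_k(s)\to+\infty$ as $s$ approaches any boundary point of the orthant.

c) $P_k(s)\to0$ as $k\to\infty$, for each $s>0$.

By (a) and (c), $\nabla P_k(s)\to0$ for each $s>0$ [14, Theorem 25.7]. Let $x^k$ be any minimizer of $U_k(x)=f(x)+P_k[g(x)]$ on $\{g>0\}$, and put
$$g^k=g(x^k),\qquad u^k=-\nabla P_k(g^k).$$
The first lemma collects standard facts.

**Lemma 2.1. Limit Points and Monotonicity.**

(1) A point $x$ with $g(x)>0$ minimizes $U_k$ if and only if it minimizes $L(\cdot,u)$ for $u=-\nabla P_k[g(x)]$. All minimizers give the same $u$. If $P_k$ is strictly convex, they give the same slacks.

(2) If (C) is regular, then $x^k$ exists for large $k$, the sequence $(x^k,u^k)$ is bounded, and its limit points are saddle points. For every saddle point,
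$$[g^k-g(x^*)]\cdot[u^k-u^*]\ge0.\tag{2.1}$$

**Proof.** Write $\Delta=g(x')-g(x)$. If $x$ is a minimizer, then as $t\downarrow0$,
$$0\le U_k(x+t(x'-x))-U_k(x)\le t[f(x')-f(x)]+P_k[g(x)+t\Delta]-P_k[g(x)].$$
The right side equals $t[L(x',u)-L(x,u)]+o(t)$, so $x$ minimizes $L(\cdot,u)$. Conversely, if $x$ minimizes $L(\cdot,u)$, then
$$U_k(x')-U_k(x)=\{L(x',u)-L(x,u)\}+\{P_k[g(x')]-P_k[g(x)]+u\cdot\Delta\}$$
is a sum of two nonnegative terms. If the sum vanishes, then $g(x')$, like $g(x)$, minimizes $P_k(s)+u\cdot s$. This proves (1).

For $0<s\le Me$ we have $P_k(s)\ge P_k(Me)\to0$. Hence Theorem 3.1 of [4] applies. It gives a compact neighborhood of the solution set on which, for large $k$, the minimizers of $U_k$ exist and are interior, and they accumulate only at solutions. By convexity these are exactly the global minimizers.

For each $\eta>0$, convexity gives $u^k\cdot(g^k-\eta e)\le P_k(\eta e)-P_k(g^k)$. Therefore
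$$u^k\cdot g^k\le\eta\,u^k\cdot e+o(1).\tag{2.2}$$
Choose $x^0$ and $\eta>0$ with $g(x^0)\ge2\eta e$. Then $L(x^k,u^k)\le L(x^0,u^k)$ and (2.2) show that $u^k$ is bounded. Since (2.2) holds for all $\eta>0$, we get $u^k\cdot g^k\to0$. With (1), this shows that limit points are saddle points.

Finally, (2.1) is the sum of $L(x^k,u^k)\le L(x^*,u^k)$ and $L(x^*,u^*)\le L(x^k,u^*)$.  Q.E.D.

As in [3] and [5], our examples are built from a prescribed sequence of points and slopes. The following lemma suffices for most of them.

**Lemma 2.2. Interpolation of Gradients.**

Let $z^j,v^j\in E^d$, $j\ge1$, be positive vectors with $z^{j+1}\le z^j/2$ and $v^{j+1}\le v^j/2$. Let $\delta>0$, $y_j\in[0,\delta]$, and let the numbers $\eta_j$ satisfy
$$\delta|\eta_j|\le v^j\cdot z^j/10.$$
Then there is a differentiable convex function $F$ on $E^{d+1}$ with $\nabla F(z^j,y_j)=(v^j,\eta_j)$ for all $j$. It satisfies $F(z,y)\to\infty$ as $|z|\to\infty$ with $z\ge0$ and $y$ bounded. If also $|v^j|\le(\min_i z_i^j)^j$ for all $j$, then $F$ is $C^\infty$.

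**Proof.** Put
$$p^j=(z^j,y_j),\qquad n^j=(v^j-v^{j+1},\ \eta_j-\eta_{j+1}),\qquad\gamma_j=v^j\cdot z^j/8.$$
Note that $v^{j+1}\cdot z^{j+1}\le v^j\cdot z^j/4$. For $i\le j<l$ we have $z^i-z^l\ge z^j/2$, and so
$$n^j\cdot(p^i-p^l)\ge\tfrac14v^j\cdot z^j-\delta(|\eta_j|+|\eta_{j+1}|)\ge\gamma_j.\tag{2.3}$$
Let $c_j=\sup_{l>j}n^j\cdot p^l$. Take a convex $C^\infty$ function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Define
$$F(p)=\sum_{j\ge1}\gamma_j\,\chi\big((n^j\cdot p-c_j)/\gamma_j\big).$$
Both $|n^j|$ and $|c_j|$ are $O(|v^j|)$, so the series and its gradient converge locally uniformly.

At $p^i$, the argument of $\chi$ is at least $1$ for $j\ge i$, by (2.3), and at most $0$ for $j<i$. Hence $\nabla F(p^i)=\sum_{j\ge i}n^j=(v^i,\eta_i)$. All terms are nonnegative, and the first has the stated growth.

For $q\ge2$, the derivatives of order $q$ of the $j$th term are
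$$O(|n^j|^q\gamma_j^{1-q})=O\big(|v^j|(\min_i z_i^j)^{1-q}\big).$$
Under the last hypothesis these bounds are summable.  Q.E.D.

## 3. Divergence for Conventional Barriers

We first give a criterion for divergence of the slacks. Split the slack vector as $(z,w)$, with $w$ a scalar, and write $-\nabla P_k=(v_k,\omega_k)$ accordingly.

**Lemma 3.1. Oscillation of an Inactive Slack.**

Let $\{P_k\}$ be a barrier sequence with $m\ge2$, and fix $w,c>0$. Suppose there are points $z>0$ arbitrarily near $0$, each of which satisfies
$$v_k(z,w)\cdot z\ge c\,\omega_k(z,w)\tag{3.1}$$
for infinitely many $k$. Then there is a regular $C^\infty$ problem in $m$ variables for which $g^k$ does not converge, whatever minimizers are chosen.

**Proof.** Put $\delta=\sqrt{c/20}$ and $g(z,y)=(z,\ w+\delta^2-y^2)$. Let $y_j=\delta$ for odd $j$ and $y_j=0$ for even $j$. Among the given points choose $z^j$ with $z^{j+1}\le z^j/2$.

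Choose $k_1<k_2<\cdots$ successively, with (3.1) holding for $z^j$ and $k_j$, and put
$$v^j=v_{k_j}[g(z^j,y_j)],\qquad\eta_j=-2y_j\,\omega_{k_j}[g(z^j,y_j)].$$
Since $\nabla P_k\to0$ pointwise, we can take $k_j$ so large that $v^j\le v^{j-1}/2$ and $|v^j|\le(\min_i z^j_i)^j$. By (3.1), $\delta|\eta_j|\le v^j\cdot z^j/10$.

Take as objective the function $F$ of Lemma 2.2. The problem is regular, and $U_{k_j}$ is stationary at $(z^j,y_j)$. The corresponding Lagrangian is a convex function plus a positive multiple of $y^2$. By Lemma 2.1(1), every minimizer of $U_{k_j}$ therefore has $y=y_j$. The last slack alternates between $w$ and $w+\delta^2$.  Q.E.D.

For a conventional barrier, the failure of this criterion is what allows the multipliers to oscillate.

**Theorem 3.1. No Conventional Barrier Makes Both Sequences Converge.**

Let $m\ge3$, let $I$ satisfy (a) and (b), and let $P_k=r_kI$ with $r_k>0$ and $r_k\to0$. Then there is a regular problem (C), with $C^\infty$ data and at most three variables, for which one of the sequences $\{g^k\}$, $\{u^k\}$ does not converge, whatever minimizers are chosen.

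**Proof.** Taking $g_i\equiv1$ for $i>3$, we may assume $m=3$. For $z=(z_1,z_2)>0$ and $w>0$, put
$$\rho(z,w)=\frac{z\cdot\nabla_zI(z,w)}{\partial I(z,w)/\partial w}>0.$$
If $\limsup_{z\to0}\rho(z,w)>0$ for some $w$, Lemma 3.1 applies. Assume therefore that
$$\lim_{z\to0}\rho(z,w)=0\quad\text{for every }w>0.\tag{3.2}$$

Let $y_j=2^{-j}$. Let $v^j=(\frac13,\frac23)$ for odd $j$ and $v^j=(\frac23,\frac13)$ for even $j$. For fixed $j$, apply Lemma 2.1 to the regular problem with variable $z$, objective $v^j\cdot z$ and constraint functions $(z,1+y_j)$. For large $k$ it gives a point $z>0$ and a number $\mu>0$ with
$$-r_k\nabla I(z,1+y_j)=(v^j,\mu).\tag{3.3}$$
Both $z$ and $\mu$ tend to $0$ as $k\to\infty$. Moreover, $v^j\cdot z/\mu=\rho(z,1+y_j)\to0$ by (3.2).

We can thus choose $k_1<k_2<\cdots$, with corresponding $z^j$ and $\mu_j$, so that $d_j=z^j_1-z^j_2$ and $\mu_j$ satisfy
$$\mu_{j+1}\le\mu_j/2,\qquad\mu_j\le y_j^{\,j},\qquad|d_j|\le\mu_jy_j/32.$$
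Put $\lambda_j=(\mu_j-\mu_{j+1})y_j$ and $\tau_j=(d_j-d_{j+1})/\lambda_j$. Then $\lambda_j\ge\mu_jy_j/2$ and $|\tau_j|<1/8$.

Take a convex $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,\frac58]$ and $\varphi'=1$ on $[\frac78,\infty)$. Define
$$\psi_1(y)=\sum_l\lambda_l\,\varphi(y/y_l),\qquad\psi_2(y)=\sum_l\lambda_l\,\varphi(y/y_l+\tau_l).$$
The $l$th terms are $O(\mu_l)$ on bounded sets, and their derivatives of order $q\ge1$ are $O(\mu_ly_l^{1-q})$. Both functions are therefore convex and $C^\infty$. They vanish for $y\le0$ and are positive for $y>0$.

At $y=y_j$, the arguments of $\varphi$ are below $\frac58$ for $l<j$ and above $\frac78$ for $l\ge j$. The sums telescope to give
$$\psi_1'(y_j)=\psi_2'(y_j)=\mu_j,\qquad\psi_2(y_j)-\psi_1(y_j)=d_j.\tag{3.4}$$

Now consider the problem

minimize $t$ subject to $t-\psi_1(y)\ge0$, $\ t-\psi_2(y)\ge0$, $\ 1+y\ge0$.

It is regular, with solution set $\{t=0,\ -1\le y\le0\}$. At $y=y_j$, $t=\psi_1(y_j)+z^j_1$, the slack vector is $(z^j,1+y_j)$, by (3.4). The Lagrangian with multiplier $(v^j,\mu_j)$ is
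$$v_1^j\psi_1(y)+v_2^j\psi_2(y)-\mu_j(1+y),$$
and it is stationary there. By (3.3) and Lemma 2.1(1), $u^{k_j}=(v^j,\mu_j)$. The first component alternates between $\frac13$ and $\frac23$.  Q.E.D.

## 4. Necessary and Sufficient Conditions for Separable Barriers

We now let the barrier change shape with $k$, and take $P_k(s)=\sum_i\theta_k(s_i)$.

**Defining Properties of the Kernels $\theta_k$.**

1) $\{\theta_k\}$ satisfies (a)–(c) with $m=1$.

2) $\alpha_k=-\theta_k'$ is a strictly decreasing map of $(0,\infty)$ onto itself.

Let $\beta_k$ be the inverse of $\alpha_k$, so that $u_i^k=\alpha_k(g_i^k)$ and $g_i^k=\beta_k(u_i^k)$. Since $\alpha_k\to0$ pointwise, also $\beta_k\to0$ pointwise. Put
$$\varepsilon_k=\int_1^2\alpha_k,\qquad\varepsilon_k'=\int_1^2\beta_k.$$
The first number measures the multiplier estimate of an inactive constraint. The second measures the slack of a constraint with a positive multiplier.

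**Theorem 4.1. Characterization of Convergence.**

The slacks $g^k$ converge for every regular problem, in any number of variables and constraints, if and only if both of the following hold.

(i) There is a strictly decreasing $a:(0,\infty)\to(0,\infty)$ such that $\alpha_k(s)/\varepsilon_k\to a(s)$ at every continuity point of $a$.

(ii) If $k_j\uparrow\infty$, $z_j\to0$ and $v_j=\alpha_{k_j}(z_j)\to0$, then $z_jv_j/\varepsilon_{k_j}\to0$.

The multipliers $u^k$ converge for every regular problem if and only if the same conditions hold with $\beta_k,\varepsilon_k'$ in place of $\alpha_k,\varepsilon_k$.

**Proof.** *Sufficiency.* Condition (ii) implies
$$\beta_k(v)=O(\varepsilon_k)\quad\text{for each }v>0.\tag{4.1}$$
Otherwise we could choose $k_j\uparrow\infty$ with $\beta_{k_j}(v)\ge j\varepsilon_{k_j}$ and $\beta_{k_j}(v/j)\le1/j$. The points $z_j=\beta_{k_j}(v/j)$ would then violate (ii).

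Suppose $\bar g\ne g'$ are limit points of $\{g^k\}$, and let $J=\{i:\bar g_i\ne g_i'\}$. For each $i\in J$, fix a continuity point $\sigma_i$ of $a$ strictly between $\bar g_i$ and $g_i'$. Pass to a subsequence on which $g^k\to\bar g$ and $u^k\to\bar u$. Both $\bar g$ and $g'$ are slacks of solutions. Hence $\bar u\cdot\bar g=\bar u\cdot g'=0$, and (2.1) gives
$$\sum_iT_i^k\ge0,\qquad\text{where }T_i^k=(g_i^k-g_i')(u_i^k-\bar u_i)/\varepsilon_k.$$

If $i\notin J$, then $T_i^k\to0$. There are three cases.

- If $\bar g_i>0$, then $\bar u_i=0$, and $u_i^k/\varepsilon_k$ is bounded by (i).
- If $\bar u_i>0$, then $g_i'=0$, and $g_i^k/\varepsilon_k$ is bounded by (4.1).
- If $\bar g_i=\bar u_i=0$, then (ii) applies.

If $i\in J$, then $\bar u_i=0$. Comparing $g_i^k$ with a continuity point of $a$ strictly between $\bar g_i$ and $\sigma_i$, we obtain from (i)
$$\limsup_kT_i^k<(\bar g_i-g_i')\,a(\sigma_i).$$
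Consequently $\sum_{i\in J}(\bar g_i-g_i')a(\sigma_i)>0$. Interchanging $\bar g$ and $g'$ gives the opposite strict inequality, a contradiction.

The only facts used about the problem were boundedness, (2.1), complementarity, and the product structure of the saddle points. These are symmetric in slacks and multipliers, so sufficiency for $u^k$ follows too.

*Necessity for the slacks.* Assume that the slacks always converge. They are uniquely determined, by Lemma 2.1(1).

Step 1. For sequences as in (ii), and every $w>0$, we claim that
$$z_jv_j/\alpha_{k_j}(w)\to0.\tag{4.2}$$
If not, pass to a subsequence on which the ratio is at least some $c>0$, and on which $z_j$ and $v_j$ are at least halved at each step. Take $\delta$, $y_j$ and $g$ as in Lemma 3.1, with $z$ a scalar, and put $\eta_j=-2y_j\alpha_{k_j}(w)$. Lemma 2.2 gives a regular problem in which $(z_j,y_j)$ minimizes $U_{k_j}$. Its second slack oscillates, which proves the claim. Since $\alpha_k(2)\le\varepsilon_k$, condition (ii) follows.

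Next, $\alpha_k(s)=O(\alpha_k(w))$ for all $s,w>0$. Otherwise we could choose $k_j\uparrow\infty$ with $\alpha_{k_j}(s)\ge j\alpha_{k_j}(w)$ and $\alpha_{k_j}(s/j)\le1/j$, and $z_j=s/j$ would violate (4.2).

As $\alpha_k(2)\le\varepsilon_k\le\alpha_k(1)$, the functions $\alpha_k/\varepsilon_k$ are pointwise bounded above and away from zero. By Helly's selection theorem, every subsequence has a further subsequence converging pointwise to a positive nonincreasing function $a$ with $\int_1^2a=1$.

Step 2. Every such $a$ is strictly decreasing. Suppose instead that $a$ is constant on $[s-\delta,s+\delta]$, where $0<\delta<s$. Let $g(z,y)=(z,\ s+y,\ s-y)$, let $z_j=2^{-j}$, and let $y_j$ alternate between $\delta$ and $0$. For $k_j$ in the subsequence defining $a$, put
$$v_j=\alpha_{k_j}(z_j)\ge\varepsilon_{k_j},\qquad\eta_j=\alpha_{k_j}(s+y_j)-\alpha_{k_j}(s-y_j).$$
For fixed $j$, as $k_j$ grows, $v_j\to0$ and $\eta_j/v_j\to0$. We can therefore choose the $k_j$ successively so that Lemma 2.2 applies. In the resulting regular problem $(z_j,y_j)$ minimizes $U_{k_j}$, and the slacks oscillate.

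Step 3. Any two such limits $a$ and $\tilde a$ agree at their common continuity points. Otherwise, since their integrals over $[1,2]$ are equal, there are common continuity points $s,t$ and a number $\lambda$ with
$$a(s)/a(t)>\lambda>\tilde a(s)/\tilde a(t).$$
Take $f\equiv0$ and $g(y)=(s+y,\ t-\lambda y)$. The minimizer of $U_k$ is the zero of $\alpha_k(s+y)-\lambda\alpha_k(t-\lambda y)$, which decreases from $+\infty$ to $-\infty$. For some $\delta>0$ we have $a(s+\delta)>\lambda a(t-\lambda\delta)$. The zero is thus eventually above $\delta$ along one subsequence and negative along the other, a contradiction.

All subsequential limits are monotone and agree on a dense set with any fixed one. This gives (i).

*Necessity for the multipliers.* Suppose the conditions fail for $\beta_k$. The constructions in Steps 1–3 need only decreasing bijections that tend to zero pointwise, so we can carry them out with $\beta_k$. They give convex $f$, concave $g$, indices $k_j\uparrow\infty$ and a bounded sequence $p^j$ with the following properties. The vectors $h^j=g(p^j)>0$ do not converge, and $p^j$ minimizes $L(\cdot,b^j)$, where $b^j_i=\beta_{k_j}(h^j_i)$.

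In each construction $b^j\to0$. In Step 3 this holds because $b^j_1=\lambda b^j_2$ and one of the two slacks is at least $\min(s,t)$. Let $B$ be a closed ball containing all the $b^j$, and define
$$\hat f(\xi)=\sup_l\,[\,h^l\cdot\xi-f(p^l)\,]+\operatorname{dist}(\xi,B)^2.$$
This function is finite, convex and coercive. At $\xi=b^j$ the supremum is attained by $l=j$, so $b^j$ minimizes $\hat f(\xi)-h^j\cdot\xi$. Also $h_i^j=\alpha_{k_j}(b_i^j)$. By Lemma 2.1(1), the regular problem of minimizing $\hat f(\xi)$ subject to $\xi\ge0$ has $u^{k_j}=h^j$. These vectors do not converge.  Q.E.D.

We write $A_k\asymp B_k$ when the ratio is bounded above and away from zero. From (4.1) and its dual form we obtain the following.

**Corollary 1. Balance of the Two Scales.**

If both slacks and multipliers converge for every regular problem, then $\varepsilon_k\asymp\varepsilon_k'$.

Three conventional kernels show that neither alternative in Theorem 3.1 can be omitted. In the table, $v=\alpha_k(z)$.

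| $\alpha_k(z)$ | $zv$ | Convergent on all regular problems |
|---|---|---|
| $r_k/z^2$ | $\sqrt{r_kv}$ | multipliers only |
| $r_k/z$ | $r_k$ | neither |
| $r_k/[z\ln(2+1/z)]$ | $r_k/\ln(2+1/z)$ | slacks only |

The positive assertions and the second row follow from Theorem 4.1. The remaining negative assertions then follow from Theorem 3.1.

## 5. Convergent Realizations

For (1.1) there is a short direct proof, which also covers the problem

(SD)  minimize $f(x)$ subject to $G(x)\succeq0$.

Here $f$ is finite and convex, and $G$ maps $E^n$ to the symmetric matrices and is concave in the semidefinite order. We call (SD) regular if $G(x)\succ0$ at some point and the solution set is nonempty and bounded. Problem (C) is the diagonal case. Define
$$U(x,r)=f(x)+\operatorname{tr}\,[\,r^2G(x)^{-1}-2rG(x)^{1/2}\,].$$
For a minimizer $x(r)$, put
$$G_r=G(x(r)),\qquad\Lambda_r=r^2G_r^{-2}+rG_r^{-1/2}.$$

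The proof adapts McLinden's monotonicity argument [11]. Selection of a solution by a vanishing strictly convex term is classical (see Attouch [1]), as is the duality of kernels that pairs an inverse with a square root (see [2], [8]). Here the two selections act on the same scale.

**Theorem 5.1. Convergence to the Square-Root Centers.**

Let (SD) be regular. Then $x(r)$ exists for all $r>0$, is strictly feasible, and minimizes $f(x)-\langle\Lambda_r,G(x)\rangle$. As $r\downarrow0$:

- $G_r$ converges to the unique maximizer $G^\circ$ of $\operatorname{tr}G^{1/2}$ among the slacks of solutions.
- $\Lambda_r$ converges to the unique maximizer $\Lambda^\circ$ of $\operatorname{tr}\Lambda^{1/2}$ among the Lagrange multipliers.

The range of $G^\circ$ contains that of every optimal slack, and the range of $\Lambda^\circ$ contains that of every multiplier.

**Proof.** Since the solution set is bounded, $f(x)\ge c|x|-C$ on the feasible set, for some $c>0$. By concavity, $\operatorname{tr}G(x)^{1/2}=O(1+|x|^{1/2})$ there. Thus $U(\cdot,r)$ tends to $+\infty$ at infinity, as it does at the boundary, and $x(r)$ exists.

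For $\theta(s)=r^2/s-2r\sqrt s$, the trace function $\operatorname{tr}\theta(G)$ is convex, with gradient $\theta'(G)\prec0$. Lemma 2.1 and its proof therefore hold along every sequence $r_k\to0$, with the semidefinite order, the trace inner product, and the identity matrix in place of $e$.

Drop the subscript $r$. Let $G_*$ be an optimal slack and $\Lambda_*$ a multiplier. Since $\langle G_*,\Lambda_*\rangle=0$, inequality (2.1) reads
$$\langle G_*,\Lambda\rangle+\langle G,\Lambda_*\rangle\le\langle G,\Lambda\rangle.$$
The matrices $G$ and $\Lambda$ commute, and corresponding eigenvalues satisfy $u=r^2/s^2+r/\sqrt s$. Hence
$$u\ge r/\sqrt s,\qquad s\ge r/\sqrt u,\qquad su=r^2/s+r\sqrt s\le r(\sqrt u+\sqrt s).$$
With $\Phi(G,\Lambda)=\operatorname{tr}G^{1/2}+\operatorname{tr}\Lambda^{1/2}$, it follows that
$$\langle G_*,G^{-1/2}\rangle+\langle\Lambda_*,\Lambda^{-1/2}\rangle\le\Phi(G,\Lambda).\tag{5.1}$$

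For $A\succeq0$ and $B\succ0$, define, with the Frobenius norm,
$$D(A,B)=\|(A^{1/2}-B^{1/2})B^{-1/4}\|^2=\langle A,B^{-1/2}\rangle-2\operatorname{tr}A^{1/2}+\operatorname{tr}B^{1/2}.$$
Then (5.1) gives
$$0\le D(G_*,G)+D(\Lambda_*,\Lambda)\le2[\Phi(G,\Lambda)-\Phi(G_*,\Lambda_*)].\tag{5.2}$$

As $r\downarrow0$, the pair $(G,\Lambda)$ stays bounded and its limit points are optimal pairs. By (5.2), each limit point maximizes $\Phi$ among optimal pairs. Now take $(G_*,\Lambda_*)$ to be any maximizer. The right side of (5.2) tends to zero, and boundedness gives $G\to G_*$ and $\Lambda\to\Lambda_*$. In particular the maximizer is unique. Since the optimal pairs form a product, the two traces are maximized separately.

Finally, for any optimal slack $G_*$, (5.1) bounds the trace of $G^{-1/4}G_*G^{-1/4}$ by a constant $K$ for small $r$. Thus $G_*\preceq KG^{1/2}$, and in the limit $G_*\preceq K(G^\circ)^{1/2}$. The same argument applies to the multipliers.  Q.E.D.

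Without strict complementarity, the logarithmic path of a semidefinite program need not end at the analytic center of the optimal set [7]. Theorem 5.1 identifies its limit without that assumption.

**Corollary 1. Convergence of the Minimizers.**

If (C) is regular and $g$ is one-to-one on its solution set, then the minimizers of (1.1) and their multiplier estimates converge to a saddle point as $r\downarrow0$.

**Theorem 5.2. The Coupling of the Weights Is Forced.**

Let $\theta_k(s)=q_k/s-2r_k\sqrt s$, where $\{q_k\}$ and $\{r_k\}$ are positive null sequences. Slacks and multipliers both converge for every regular problem (C) if and only if $q_k\asymp r_k^2$.

**Proof.** Here $\alpha_k(s)=q_k/s^2+r_k/\sqrt s$, so $\varepsilon_k\asymp q_k+r_k$. When $\alpha_k(s)\in[1,2]$, both terms are at most $2$ and one is at least $\frac12$. Hence $\varepsilon_k'\asymp\sqrt{q_k}+r_k^2$. Since $q_k=o(\sqrt{q_k})$ and $r_k^2=o(r_k)$, Corollary 1 of Theorem 4.1 requires $\sqrt{q_k}\asymp r_k$.

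Conversely, assume this relation. Then $\alpha_k(s)/r_k\to s^{-1/2}$. Also $\alpha_k(b\sqrt{q_k})\to b^{-2}$ for each $b>0$, so $\beta_k(v)/\sqrt{q_k}\to v^{-1/2}$. For $v=\alpha_k(z)$ we have $zv\le\sqrt{q_kv}+r_k\sqrt z$. All the conditions of Theorem 4.1 follow.  Q.E.D.

Our last realization is self-concordant. A barrier $F$ is $\nu$-self-concordant [13] if, along every line, $|F'''|\le2(F'')^{3/2}$ and $(F')^2\le\nu F''$.

**Theorem 5.3. A Realization with Slowly Growing Parameter.**

Let $r_k\to0$ and $N_k\to\infty$ be positive sequences, with no condition on their rates. Put
$$F_k(s)=-\ln s+N_k[\ln(1+r_k/s)-\ln(1+s)],\qquad\theta_k=(r_k/N_k)F_k.$$
Then $F_k$ is $(1+2N_k)$-self-concordant, and slacks and multipliers both converge for every regular problem (C).

**Proof.** Omit the index $k$. We have
$$\alpha(s)=\frac{r^2}{s(s+r)}+\frac r{1+s}+\frac r{Ns}.$$
Thus $\alpha(s)/r\to1/(1+s)$ and $\alpha(rb)\to1/[b(b+1)]$. The latter shows that $\beta/r$ tends to the inverse of $b\mapsto1/[b(b+1)]$. For $v=\alpha(z)$ we have $v\ge r^2/(z+r)^2$, and so $zv/r\le\sqrt v+z+1/N$. Theorem 4.1 gives both convergence statements.

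Put $A=s/(1+s)$, $B=s/(s+r)$ and $h=N(A^2+1-B^2)$. Then
$$-sF'=1+NA+N(1-B),\qquad s^2F''=1+h,\qquad-s^3F'''=2+2N(A^3+1-B^3).$$
Since $2A^3\le3A^2$ and $2(1-B^3)\le3(1-B^2)$, we get $s^3|F'''|\le2+3h\le2(1+h)^{3/2}$. By the Cauchy–Schwarz inequality and $(1-B)^2\le1-B^2$, we also get $(sF')^2\le(1+2N)(1+h)$.  Q.E.D.

Some growth of the parameter is needed. A $\nu$-self-concordant barrier for the orthant satisfies $1\le-s_i\,\partial F/\partial s_i\le\nu$ [13, §2.3]. For $m\ge2$, a barrier sequence made of positive multiples of such functions, with $\nu$ fixed, therefore meets the hypothesis of Lemma 3.1 with $w=1$ and $c=1/\nu$.

These results concern exact minimizers, and give no rate of convergence or iteration bound. We have not characterized the convergent barrier sequences that are not separable.

## REFERENCES

[1] Attouch, H., "Viscosity Solutions of Minimization Problems," *SIAM J. Optim.*, 6: 769–806 (1996).

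[2] Auslender, A., R. Cominetti and M. Haddou, "Asymptotic Analysis for Penalty and Barrier Methods in Convex and Linear Programming," *Math. Oper. Res.*, 22: 43–62 (1997).

[3] Bolte, J. and E. Pauwels, "Curiosities and Counterexamples in Smooth Convex Optimization," arXiv:2001.07999 (2020).

[4] Fiacco, A. V., *Mathematical Programming by Generalized Sequential Unconstrained Methods*, Systems Research Memorandum No. 178, Northwestern University, June 1967.

[5] Gilbert, J. C., C. C. Gonzaga and E. Karas, "Examples of Ill-Behaved Central Paths in Convex Optimization," *Math. Program.*, 103: 63–94 (2005).

[6] Graña Drummond, L. M. and Y. Peterzil, "The Central Path in Smooth Convex Semidefinite Programs," *Optimization*, 51: 207–233 (2002).

[7] Halická, M., E. de Klerk and C. Roos, "On the Convergence of the Central Path in Semidefinite Optimization," *SIAM J. Optim.*, 12: 1090–1099 (2002).

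[8] Halická, M. and M. Hamala, "Duality of Transformation Functions in the Interior Point Methods," *Acta Math. Univ. Comenianae*, 65: 229–245 (1996).

[9] Iusem, A. N., B. F. Svaiter and J. X. da Cruz Neto, "Central Paths, Generalized Proximal Point Methods, and Cauchy Trajectories in Riemannian Manifolds," *SIAM J. Control Optim.*, 37: 566–588 (1999).

[10] McCormick, G. P. and C. Witzgall, *Limits of SUMT Trajectories in Convex Programming*, NISTIR 6074, September 1997.

[11] McLinden, L., "An Analogue of Moreau's Proximation Theorem, with Application to the Nonlinear Complementarity Problem," *Pacific J. Math.*, 88: 101–161 (1980).

[12] Monteiro, R. D. C. and F. Zhou, "On the Existence and Convergence of the Central Path for Convex Programming and Some Duality Results," *Comput. Optim. Appl.*, 10: 51–77 (1998).

[13] Nesterov, Y. and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

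[14] Rockafellar, R. T., *Convex Analysis*, Princeton University Press, Princeton, 1970.
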